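# MINIMAX LEARNING RATES FOR KERNEL REGRESSION WITH A LOSS WHOSE CONJUGATE IS STRONGLY CONVEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel regression with bounded outputs and an even convex loss $V$ whose conjugate is strongly convex. The error of $f$ is the $L^r$ distance, $1\le r\le2$, between $V'(y-f(x))$ and its value at the risk minimizer. Assume that the hypothesis space has logarithmic complexity exponent $0<s<2$ and that the $K$-functional is $O(\lambda^\beta)$ with $0<\beta\le1$. We show that the learning rate changes its nature at
$$r_*=\frac{4\beta+2s}{4\beta+s-s\beta}\in(1,2).$$
For $r<r_*$, every such loss can be learned at the least square rate $m^{-\beta/(2\beta+s)}$, with no variance-expectation bound. For $r>r_*$, we give the rate explicitly in terms of a modulus of convexity of $V$. The bounds hold in expectation. One tuning-free randomized polynomial-time algorithm attains all of them, whereas the Tikhonov scheme in general does not. If $V$ is strongly convex near the origin and the kernel satisfies a matching eigenvalue lower bound, the rates are minimax optimal, up to constants for $r\ne r_*$ and up to a logarithm for $r=r_*$. Under these two conditions, the least square rate is attainable in $L^2$ exactly when $V$ is strongly convex on the output interval.

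*Mathematics Subject Classification.* Primary: 68Q32, 62G08; Secondary: 62C20, 90C25.

*Key words and phrases.* Kernel regression, minimax learning rate, conjugate loss, variance-expectation bound, $K$-functional, local excess risk, log-concave distribution.

## 1. Introduction.

Learning rates for the least square loss are well understood. For other convex losses, comparable rates are usually proved by assuming that the risk is curved around its minimizer. This paper determines how much of that assumption is needed when the error is measured through the derivative of the loss.

Let $X\subset\mathbb R^q$ be compact, let $\rho$ be a probability measure on $Z=X\times[-M,M]$ with marginal $\rho_X$, and let $z=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and write $K_x=K(x,\cdot)$. For a differentiable even convex loss $V$ put $\mathcal E(f)=\int_ZV(y-f(x))\,d\rho$, and let $f_\rho^V$ minimize $\mathcal E$ over all measurable functions. The standard estimator is the Tikhonov scheme
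$$f_{z,\lambda}^V=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^mV(y_i-f(x_i))+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

Rates are stated under two hypotheses. The first is decay of the $K$-functional: for some $0<\beta\le1$ and $c_\beta>0$,
$$D(\lambda):=\inf_{g\in\mathcal H_K}\big\{\mathcal E(g)-\mathcal E(f_\rho^V)+\lambda\|g\|_K^2\big\}\le c_\beta\lambda^\beta,\qquad\lambda>0.\tag{1.2}$$
The second bounds the covering numbers, in the uniform norm, of the unit ball $\mathcal B_1$ of $\mathcal H_K$: for some $0<s<2$,
$$\log\mathcal N(\mathcal B_1,\eta)\le c_s\eta^{-s},\qquad\eta>0.\tag{1.3}$$
The benchmark is the $L^2$ rate of least square regression ([2, 27]),
$$\varepsilon_m=m^{-\beta/(2\beta+s)}.$$

For a general loss one usually adds the variance-expectation bound
$$\int_Z\big(V(y-f(x))-V(y-f_\rho^V(x))\big)^2d\rho\le C\big(\mathcal E(f)-\mathcal E(f_\rho^V)\big)^\vartheta,\qquad|f|\le M.\tag{1.4}$$
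This condition, or a local curvature condition of the same kind, underlies the fast rates in [26, Chapter 7] and [4, 15], and in the recent papers [13, 20]. The offset condition of [14] replaces it, but still calls for a negative quadratic term. The optimistic rates of [24] use smoothness alone, but they are fast only when the minimal risk is small. For the Huber loss and bimodal noise, (1.4) can fail for every $\vartheta>0$.

Sheng, Liu and Wang [22] proposed a different approach. They assume that the conjugate $V^*$ is strongly convex with modulus $1/c$, which means that $V'$ is $c$-Lipschitz ([10]). They measure the error by
$$\delta_f(x,y)=\big|V'(y-f(x))-V'(y-f_\rho^V(x))\big|$$
and prove the comparison inequality
$$\int_Z\delta_f^2\,d\rho\le2c\big(\mathcal E(f)-\mathcal E(f_\rho^V)\big).\tag{1.5}$$
Their work raises three questions.

(i) Which losses can be learned at the least square rate?

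(ii) What can be achieved without (1.4)?

(iii) Is the rate governed by the convexity of $V^*$, as they suggest, or by that of $V$?

The available estimates do not decide these questions. For an estimator $f_z$ put
$$\mathcal R_r(f_z)=\Big(\mathbb E\int_Z\delta_{f_z}^r\,d\rho\Big)^{1/r},\qquad1\le r\le2.$$
The bounds in [22] are at best of order $m^{-\beta/(2+2\beta)}$ for the $L^2$ norm of $\delta_f$. Combining (1.5) with the case $\vartheta=0$ of [26, Section 7.4] gives at best $m^{-\beta/(4\beta+s-s\beta)}$. Neither is faster than $m^{-1/4}$, however small the hypothesis space, whereas $\varepsilon_m$ approaches $m^{-1/2}$ as $s\to0$.

We make three contributions, the last two under (1.2), (1.3) and the Lipschitz continuity of $V'$.

First, we localize the excess risk. We consider the amount by which the risk of $f$ can be lowered if each value $f(x)$ may move by at most $h$. We construct a polynomial-time algorithm that satisfies an oracle inequality for this quantity at all scales $h$ at once, for every kernel and every distribution on $Z$ (Theorem 3.1).

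Second, we deduce that $\mathcal R_r=O(\varepsilon_m)$ for every loss whenever
$$r<r_*:=\frac{4\beta+2s}{4\beta+s-s\beta}.$$
Since $0<s<2$, we have $1<r_*<2$. For $r>r_*$ we obtain a rate determined by a modulus of convexity of $V$ (Theorem 4.1). The Tikhonov scheme can fail to beat $m^{-1/4}$ even for $r=1$ (Theorem 4.4).

Third, we prove matching lower bounds for each individual loss that is strongly convex near the origin, and each kernel whose eigenvalues attain the exponent $s$ (Theorem 4.2). Only a logarithm at $r=r_*$ is left open. In this setting the three questions have the following answer. Below $r_*$, the convexity of $V^*$ suffices for the least square rate. Above $r_*$, and so in the metric of [22], that rate is attainable if and only if (1.4) holds with $\vartheta=1$ uniformly in $\rho$ (Theorem 4.3).

Section 2 introduces the local excess risk and the other quantities that we need. Section 3 contains the algorithm and the oracle inequality, and Section 4 the learning rates. Section 5 compares them with earlier work. The lemmas are collected in Subsection 6.1 and the results are proved in Subsection 6.2. The Appendix recalls the facts on log-concave distributions that we use.

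We write $A\sim B$ if $A=O(B)$ and $B=O(A)$, and we put $[v]_H=\max\{-H,\min\{v,H\}\}$. The letter $C$ denotes constants that may change from line to line. The expectation $\mathbb E$ is over the sample and any internal randomness of the estimator.

## 2. Notations and concepts.

We exclude the trivial cases $K=0$ and $V'(2M)=0$. After rescaling $y$, $V$ and $K$, we assume throughout that
$$M=1,\qquad V'(2)=1,\qquad\max_{x\in X}K(x,x)=1.$$

Let $\ell$ be a differentiable convex function and let $I$ be a compact interval, possibly a single point. We denote by $\ell^I$ the function that equals $\ell$ on $I$ and continues along the tangent lines at the endpoints of $I$. It is convex, it satisfies $\ell^I\le\ell$, and it depends linearly on $\ell$.

Put $\tilde V=V^{[-2,2]}$ and define the conditional risk
$$L_x(v)=\int\tilde V(y-v)\,d\rho(y|x).$$
This function is convex, continuously differentiable and $1$-Lipschitz. On $[-1,1]$ it coincides with the conditional risk of $V$, and $L_x'(-1)\le0\le L_x'(1)$. We take for $f_\rho^V(x)$ the smallest zero of $L_x'$ in $[-1,1]$. By (1.5), $\delta_f$ does not depend on this choice of minimizer, up to a null set.

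For $H>0$ the **local excess risk** is
$$\mathcal G_H(f)=\int_XG_H(x,f(x))\,d\rho_X,\qquad G_H(x,v)=L_x(v)-\min_{|u-v|\le H}L_x(u).$$
If $|f|\le1$, then $\mathcal G_2(f)=\mathcal E(f)-\mathcal E(f_\rho^V)$. The comparison inequality (1.5) has a local form.

**Proposition 2.1.** *If $V'$ is $c$-Lipschitz and $|f|\le1$, then for every $H>0$*
$$\int_Z\min\{\delta_f^2/c,\ H\delta_f\}\,d\rho\le2\,\mathcal G_H(f).\tag{2.1}$$

The **flat radius** of $\rho$ at $x$, for a curvature level $\kappa>0$, is
$$\omega_x(\kappa)=\sup\Big\{d\in[0,1]:\ \min_{\pm}\big|L_x'(f_\rho^V(x)\pm d)\big|\le\kappa d\Big\}.$$
It is nondecreasing in $\kappa$. The **modulus of convexity** of the loss is
$$\Phi_V(h)=\min_{|t|\le1}\frac{V'(t+h)-V'(t-h)}{2h},\qquad0<h\le1.$$
It is continuous in $h$. Since $V'$ is odd, the minimum is attained in $[0,1]$.

Capacity is measured by a version of the maximal information gain ([21, 25]),
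$$\Gamma(a)=\sup_{n\ge1}\ \sup_{p_1,\dots,p_n\in X}\ \log\det\Big(\mathrm{Id}+\frac an\big(K(p_i,p_j)\big)_{i,j=1}^n\Big).$$
This function is nondecreasing, and
$$\log(1+a)\le\Gamma(a)\le a,\qquad\Gamma(Aa)\le A\,\Gamma(a)\quad(A\ge1).\tag{2.2}$$

The next two conditions are used only for lower bounds.

**Assumption A.** There are $c_0,t_0\in(0,1]$ such that $V'(t')-V'(t)\ge c_0(t'-t)$ for $-t_0\le t\le t'\le t_0$.

**Assumption B.** For some probability measure on $X$, the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of the integral operator of $K$ satisfy $\inf_nn^{2/s}\mu_n>0$.

If $\mathcal H_K$ is norm equivalent to the Sobolev space of order $\alpha>q/2$ on $[0,1]^q$, then (1.3) and Assumption B both hold with $s=q/\alpha$ ([6]).

## 3. The algorithm and its oracle inequality.

Let $C_1\ge1$ be the absolute constant of Proposition 7.1. Let $J$ be the set of quadruples $j=(h,H,\kappa,R)$ of integer powers of $2$ such that
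$$4^{-m}\le h\le H\le2,\qquad h\le R\le4^mh,\qquad\kappa H\le1,\qquad N:=m\kappa^2h^2\ge\tfrac1{16}.$$
It has $O(m^3\log(m+1))$ elements. To each $j$ we attach
$$w=\frac{\kappa}{640\,C_1},\qquad\tau=\frac{R^2}{2^{15}N},\qquad W_{j,1}=\frac{h^2}{400\,NR}.$$
Summing over $R$, then over $\kappa$, then over $(h,H)$, gives $\sum_jW_{j,1}\le2\cdot\frac{64}3\cdot8/400<1$. Put $\ell_t(v)=\tilde V(y_t-v)$. The sample is processed in the order $t=1,\dots,m$.

**Step 1: one learner for each $j\in J$.** Let $\xi$ be a centered Gaussian process with covariance $\tau K$. Let $P_t$ be its law, reweighted by the density proportional to
$$\exp\Big(-\sum_{i<t}w\,\theta_i\,\ell_i^{I_i}(\xi(x_i))\Big).$$
For $x\in X$ put
$$a_t(x)=E_{P_t}\xi(x),\qquad b_t(x)=E_{P_t}|\xi(x)-a_t(x)|,\qquad u_{j,t}(x)=[a_t(x)]_1.$$
With $a=a_t(x_t)$ and $b=b_t(x_t)$, the weight and the interval for the $t$-th observation are
$$\theta_t=\frac{H}{\max\{b,H\}},\qquad I_t=\begin{cases}\{a\},&b\le h,\\ [a-b/4,\ a+b/4],&b>h.\end{cases}\tag{3.1}$$
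Thus an observation is discounted where the learner is still uncertain, and the loss is linearized outside a window determined by that uncertainty.

**Step 2: combining the learners.** Let $v_t(x)$ be the smallest solution $v\in[-1,1]$ of
$$\sum_{j\in J}W_{j,t}\,w_j\,[v-u_{j,t}(x)]_{H_j}=0.\tag{3.2}$$
A solution exists because the left side is continuous, nonpositive at $-1$ and nonnegative at $1$. Then set
$$W_{j,t+1}=W_{j,t}\Big(1+w_j\,\ell_t'(v_t(x_t))\,[v_t(x_t)-u_{j,t}(x_t)]_{H_j}\Big).\tag{3.3}$$
The weights stay positive since $w_jH_j\le1/640$.

**Step 3: output.** Let $\hat f_z(x)$ be the $\lceil m/2\rceil$-th smallest of $v_1(x),\dots,v_m(x)$.

The moments in Step 1 need not be exact. We allow any measurable $a_t(x)$ and $b_t(x)\ge0$, depending on $x$, on the first $t-1$ observations and on independent random seeds, such that
$$|E_{P_t}\xi(x)-a_t(x)|\le e,\qquad\big|E_{P_t}|\xi(x)-a_t(x)|-b_t(x)\big|\le e,\qquad e:=\frac{\max\{b_t(x),h\}}{\sqrt m}.\tag{3.4}$$

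**Theorem 3.1.** *Let $V$ be a differentiable even convex loss, $K$ a Mercer kernel and $\rho$ any distribution on $Z$, normalized as in Section 2. Let $0<h\le H\le2$, $0<\kappa\le1/H$ and $g\in\mathcal H_K$ satisfy*
$$m\kappa^2h^2\ge\Gamma\big(\|g\|_K^2/h^2\big)+\log(8/h).\tag{3.5}$$
*Then, with an absolute constant $C$,*
$$\mathbb E\,\mathcal G_H(\hat f_z)\le C\Big\{\mathcal E(g)-\mathcal E(f_\rho^V)+\kappa h^2+\kappa\int_X\min\{H,\omega_x(\kappa)\}^2d\rho_X\Big\}.\tag{3.6}$$
*In particular, for all $0<h\le2$ and all $g\in\mathcal H_K$,*
$$\mathbb E\,\mathcal G_h(\hat f_z)\le C\Big\{\mathcal E(g)-\mathcal E(f_\rho^V)+h\sqrt{\frac{\Gamma(\|g\|_K^2/h^2)+\log(8/h)}{m}}\Big\}.\tag{3.7}$$

In (3.7) the sample error carries the factor $h$. In the classical theory such a small factor comes from (1.4). Here it is present for every distribution. The more general form (3.6) shows that the algorithm also profits from curvature when there is some.

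**Proposition 3.1.** *In the real-number model, with $K$, $V$ and $V'$ given by oracles, there is a randomized implementation that evaluates $\hat f_z$ at a given point in time polynomial in $m$ and satisfies Theorem 3.1.*

## 4. Learning rates.

In this section $V'$ is $c$-Lipschitz and $K$ satisfies (1.3) with $0<s<2$. We denote by $\mathcal P_\beta$ the class of all distributions on $Z$ that satisfy (1.2). We begin with a tail bound that holds for every loss.

**Proposition 4.1.** *There is $C=C(c,s,c_s,\beta,c_\beta)$ such that, for all $\rho\in\mathcal P_\beta$ and $\varepsilon_m\le h\le1$,*
$$\mathbb E\,\mathcal G_h(\hat f_z)\le Ch^2\Big(\frac{\varepsilon_m}h\Big)^{r_*},\qquad\mathbb E\,\rho\{\delta_{\hat f_z}>h\}\le C\Big(\frac{\varepsilon_m}h\Big)^{r_*}.\tag{4.1}$$

The convexity of $V$ enters through a single number, the scale at which this tail is cut off:
$$h_m=\max\Big(\{\varepsilon_m\}\cup\big\{h\in[\varepsilon_m,1]:\ \Phi_V(h)\le(\varepsilon_m/h)^{r_*}\big\}\Big).$$
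Define
$$\Xi_m(r)=\begin{cases}\varepsilon_m,&1\le r\le r_*,\\ \varepsilon_m\,(h_m/\varepsilon_m)^{1-r_*/r},&r_*<r\le2.\end{cases}$$

**Theorem 4.1.** *Let $1\le r\le2$ and $r\ne r_*$. There is $C=C(c,s,c_s,\beta,c_\beta,r)$ such that*
$$\sup_{\rho\in\mathcal P_\beta}\mathcal R_r(\hat f_z)\le C\,\Xi_m(r).$$
*For $r=r_*$ the same bound holds with the additional factor $(1+\log(h_m/\varepsilon_m))^{1/r_*}$.*

**Theorem 4.2.** *Under Assumptions A and B there is $c'>0$, independent of $m$, such that for all $1\le r\le2$*
$$\inf_{f_z}\ \sup_{\rho\in\mathcal P_\beta}\mathcal R_r(f_z)\ge c'\,\Xi_m(r).$$
*The infimum is over all estimators, including randomized ones.*

**Theorem 4.3.** *Let Assumptions A and B hold and let $r_*<r\le2$. The following are equivalent.*

*(i) Some estimator satisfies $\sup_{\rho\in\mathcal P_\beta}\mathcal R_r(f_z)=O(\varepsilon_m)$.*

*(ii) $V$ is strongly convex on $[-1,1]$.*

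*(iii) The bound (1.4) holds with $\vartheta=1$ for all distributions on $Z$, with a common constant.*

We now list the rates for some concrete losses, each taken up to the normalizing factor. The losses $V_1,V_2,V_3$ of [22] have second derivatives $(t^2+4)^{-1/2}$, $(1+|t|)^{-1}$ and $(1+t^2)^{-3/2}$. All losses in the table satisfy Assumption A, so under Assumption B the entries are the minimax orders of $\mathcal R_r$.

| Loss | $\Phi_V(h)$ for small $h$ | $1\le r<r_*$ | $r_*<r\le2$ |
|---|---|---|---|
| $t^2,\ V_1,\ V_2,\ V_3$ | $\sim1$ | $\varepsilon_m$ | $\varepsilon_m$ |
| $V''(t)\sim\min\{1,\lvert t^2-t_1^2\rvert^k\}$, $0<t_1<1$, $k>0$ | $\sim h^k$ | $\varepsilon_m$ | $\varepsilon_m^{\,r_*(k+r)/(r(k+r_*))}$ |
| Huber loss with threshold less than $1$ | $0$ | $\varepsilon_m$ | $\varepsilon_m^{\,r_*/r}$ |

For example, take the Huber loss and $\beta=1$. Then $r_*=1+s/2$. The minimax rate is $m^{-1/(2+s)}$ below $r_*$ and $m^{-1/(2r)}$ above it.

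The last theorem shows that Theorem 4.1 is false for the scheme (1.1), however $\lambda$ is chosen.

**Theorem 4.4.** *Let $X=[0,1]$ and $K(x,x')=xx'$, so that (1.3) holds for every $s>0$. Let $V$ be the Huber loss with $V'(t)=[2t]_1$. For every large $m$ there is a distribution with $D(\lambda)\le\lambda/4$ such that, with probability at least $1/20$,*
$$\inf_{\lambda>0}\int_Z\delta_{f_{z,\lambda}^V}\,d\rho\ge\tfrac12m^{-1/4}.$$
*The same holds for the clipped estimator $[f_{z,\lambda}^V]_1$. For these distributions $\mathcal R_1(\hat f_z)=O(\sqrt{\log m/m})$.*

## 5. Further discussions.

- **On the critical exponent.** The construction for Theorem 4.2 explains $r_*$. Suppose that only a fraction $\pi$ of the residuals falls where $V$ is curved. An error of size $h$ in $f$ then changes the mean of $V'$ by about $\pi h$, and it contributes $\pi h^r$ to $\int\delta_f^r\,d\rho$. Under (1.2) and Assumption B, such an error can be hidden from every estimator when $\pi\sim(\varepsilon_m/h)^{r_*}$. So small errors dominate for $r<r_*$, and rare large errors dominate for $r>r_*$. The construction needs a place where the curvature of $V$ is at most about $\pi$, which limits $h$ to $h_m$.

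- **Comparison with known rates.** Put $p=s/2$. For Lipschitz losses satisfying (1.4), the clipped Tikhonov scheme has excess risk exponent
$$\min\Big\{\frac{2\beta}{1+\beta},\ \frac{\beta}{\beta(2-p-\vartheta+\vartheta p)+p}\Big\}$$
by [26, Section 7.4]. For $\vartheta=1$, $2/(k+2)$ and $0$, the second entry is the exponent of $\mathcal R_2^2$ in the three rows of the table. Hence, for $r=2$ and these moduli, our upper bounds follow from [26] and (1.5) whenever the second entry is the smaller one. The new content is the oracle inequality, the range $r<2$ with its transition at $r_*$, arbitrary moduli, and the lower bounds for each loss. An error of the same type as $\delta_f$ appears for generalized linear models in [12], where the squared error has the rate $m^{-1/2}$ up to logarithms.

- **On the ingredients of the algorithm.** Sign tests are a classical way to control $L^1$ errors without curvature, as in minimum distance estimation [29] and regression depth [19]. Those methods involve nonconvex searches. Exponential weights with Gaussian process priors are analyzed in [21], and with linearized losses in [11]. Observations are rescaled by geometric or uncertainty weights in [5, 9], and log-concave density updates are used for contextual search in [18]. Step 2 adapts the Prod rule with several learning rates ([3, 8]; compare [7]). What we add is the rule (3.1), which ties both the weight and the window of linearization to the posterior spread, together with its analysis in Lemma 6.2. The weight keeps the variance term small. The window lets the gain from the posterior spread pay for the spread of the comparator.

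- **On large complexity exponents.** The upper bounds use (1.3) only through $\Gamma(a)=O(a^{s/2})$. By (2.2), every kernel satisfies this with $s=2$, and then $r_*=2$. The proof of (4.1) with $h=1$ gives $\mathcal R_2(\hat f_z)=O(m^{-\beta/(2+2\beta)})$ for all kernels and all losses with Lipschitz derivative.

- **On the limits of the results.** The outputs are bounded and the upper bounds hold in expectation. We do not determine the logarithmic factor at $r=r_*$. We prove no lower bound for losses that violate Assumption A, such as a loss equal to $t^4$ near the origin. The running time is a polynomial of high degree, and we make no claim of practical efficiency.

## 6. Proofs.

### 6.1. Lemmas.

In Lemmas 6.1 and 6.2 we fix $x$ and omit it from the notation. We also fix $0<H\le2$ and $\kappa>0$, and write
$$v^*=f_\rho^V(x),\qquad\Delta(v)=L(v)-L(v^*),\qquad\bar\omega=\min\{H,\omega_x(\kappa)\}.$$

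**Lemma 6.1.** *Let $u,v\in\mathbb R$.*

*(i) $G_H$ is nonincreasing to the left of $v^*$ and nondecreasing to its right. Moreover $G_H(v)\le\min\{\Delta(v),H|L'(v)|\}$, and $G_{AH}\le A\,G_H$ for $A\ge1$.*

*(ii) $L'(v)\,[v-u]_H\ge G_H(v)-2G_H(u)$.*

*(iii) $\kappa\,[v-u]_H^2\le8G_H(u)+8G_H(v)+16\kappa\bar\omega^2$.*

*Proof.* (i) For $v\ge v^*$ and any $H>0$,
$$G_H(v)=L(v)-L(\max\{v^*,v-H\})=\int_0^H\big(L'(v-t)\big)_+\,dt.\tag{6.1}$$
The integrand is nondecreasing in $v$ and nonincreasing in $t$, which gives all the claims. The case $v\le v^*$ is symmetric.

(ii) Let $u'=v-[v-u]_H$ be the point of $U=[v-H,v+H]$ nearest to $u$. By convexity,
$$L'(v)[v-u]_H\ge L(v)-L(u')=G_H(v)-\big(L(u')-\min_UL\big).$$
If $u'$ lies between $v^*$ and $u$, endpoints included, then (i) gives
$$L(u')-\min_UL\le G_{2H}(u')\le G_{2H}(u)\le2G_H(u).$$
Otherwise $u'$ is an endpoint of $U$, and both $u$ and $v^*$ lie beyond it. In that case $u'$ minimizes $L$ on $U$.

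(iii) Put $d(v)=\min\{|v-v^*|,H\}$. Then $[v-u]_H^2\le2d(u)^2+2d(v)^2$. If $d(v)/2\le\omega_x(\kappa)$, then $d(v)\le2\bar\omega$. Otherwise, with $d=d(v)$ and with the sign of $v-v^*$,
$$G_H(v)\ge G_H(v^*\pm d)=\Delta(v^*\pm d)\ge\frac d2\,\big|L'(v^*\pm d/2)\big|\ge\frac{\kappa d^2}4.$$
In both cases $\kappa d(v)^2\le4G_H(v)+4\kappa\bar\omega^2$. The same holds for $u$. $\square$

**Lemma 6.2.** *Let $0<h\le H$, $a\in\mathbb R$ and $b,e\ge0$. Let $\zeta$ be a random variable with $|E\zeta-a|\le e$ and $\big|E|\zeta-a|-b\big|\le e$. Let $\zeta'$ have mean $g$ and variance at most $h^2/256$. Define $\theta$ and $I$ by (3.1), and put $\bar b=\theta\max\{b,h\}$. Then*
$$\theta\big(EL^I(\zeta)-EL^I(\zeta')+e\big)-\frac{\kappa\bar b^2}{128}\ \ge\ \frac{G_H(a)}{32}-\Delta(g)-\kappa(h^2+\bar\omega^2).\tag{6.2}$$

*Proof.* The function $L^I$ is convex and $1$-Lipschitz, and $L^I(a)=L(a)$. Jensen's inequality gives
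$$EL^I(\zeta)+e-L(v^*)\ge\Delta(a).\tag{6.3}$$

Suppose that $b\le h$. Then $\theta=1$, $\bar b=h$ and $L^I$ is affine, so $EL^I(\zeta')=L^I(g)\le L(g)$. Now (6.2) follows from (6.3) and $G_H(a)\le\Delta(a)$.

Suppose that $b>h$, so that $\bar b=\theta b=\min\{b,H\}$. The Lipschitz constant of $L^I$ is
$$\Theta=\max\{L'(a+b/4),\,-L'(a-b/4)\}\in[\,|L'(a)|,\,1\,].$$
By symmetry we may assume $\Theta=L'(a+b/4)$. Put $\Theta_0=(L'(a-b/4))_+\le\Theta$. We claim that for all $v$
$$L^I(v)-L(v^*)\ge\Theta_0\,(v-a+b/4)+(\Theta-\Theta_0)\,(v-a-b/4)_+.\tag{6.4}$$
If $\Theta_0>0$, then (6.4) holds at the left endpoint of $I$. The slope of $L^I$ equals $\Theta_0$ to the left of $I$, is at least $\Theta_0$ on $I$, and equals $\Theta$ to the right of $I$. So (6.4) holds everywhere. If $\Theta_0=0$, then $L^I$ attains its minimum on $I$, so $L^I\ge L(v^*)$. Its slope to the right of $I$ is $\Theta$, and (6.4) holds again.

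We have $E(\zeta-a)_+=\frac12(E|\zeta-a|+E\zeta-a)\ge b/2-e$. Taking expectations in (6.4) therefore gives
$$EL^I(\zeta)-L(v^*)\ge\Theta(b/4-e)\ge\Theta b/4-e.$$
Averaging this with (6.3), we obtain
$$EL^I(\zeta)+e-L(v^*)\ge\tfrac12\Delta(a)+\tfrac18\Theta b.$$
On the other hand,
$$EL^I(\zeta')\le L^I(g)+\Theta\,E|\zeta'-g|\le L(g)+\tfrac1{16}\Theta b.$$
Since $\theta\le1$, the left side of (6.2) is at least
$$\Big(\frac{\theta\Delta(a)}2+\frac{\Theta\bar b}{32}\Big)+\Big(\frac{\Theta\bar b}{32}-\frac{\kappa\bar b^2}{128}\Big)-\Delta(g).$$

Either $\theta=1$ or $\bar b=H$. By Lemma 6.1(i), the first bracket is at least $G_H(a)/32$ in both cases.

For the second bracket, note that one endpoint of $I$ is at distance at least $b/4\ge\bar b/4$ from $v^*$. If $\bar b/4>\omega_x(\kappa)$, then $\Theta\ge\kappa\bar b/4$ by monotonicity of $L'$, and the bracket is nonnegative. Otherwise $\bar b\le4\bar\omega$, and the bracket is at least $-\kappa\bar\omega^2/8$. $\square$

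**Lemma 6.3.** *Let $j=(h,H,\kappa,R)\in J$ satisfy $\Gamma(R^2/h^2)\le64N$, and let $\|g\|_K\le R$. There is a function $\sigma^2:X\to[0,h^2/256]$ with the following property. For all $x_1,\dots,x_m\in X$ there is a Gaussian law $Q$ on $\mathbb R^m$ whose $t$-th marginal has mean $g(x_t)$ and variance $\sigma^2(x_t)$, and whose Kullback–Leibler divergence from the prior law of $(\xi(x_t))_{t\le m}$ is at most $CN$.*

*Proof.* We choose points $p_1,p_2,\dots$ greedily. Put $S_0=0$ and
$$S_n=\frac{256\tau}{h^2}\sum_{i\le n}K_{p_i}\otimes K_{p_i},\qquad\sigma_n^2(x)=\tau\big\langle K_x,(\mathrm{Id}+S_n)^{-1}K_x\big\rangle_K.$$
If $\sigma_n^2(x)>h^2/256$ for some $x$, take $p_{n+1}=x$; otherwise stop. Each step multiplies $\det(\mathrm{Id}+S_n)$ by $1+256\sigma_n^2(p_{n+1})/h^2>2$.

For $n\le128N$ we have $256\tau n/h^2\le R^2/h^2$, so
$$n\log2\le\log\det(\mathrm{Id}+S_n)\le\Gamma(R^2/h^2)\le64N,$$
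and hence $n\le93N$. Since $N\ge1/16$, the interval $(93N,128N]$ contains an integer. The construction therefore stops at some $n\le93N$. Put $S=S_n$ and $\sigma^2=\sigma_n^2$.

Let $F$ be the span of $g$, the $K_{p_i}$ and the $K_{x_t}$. It is invariant under $S$. Evaluation at $x_1,\dots,x_m$ maps the centered Gaussian law on $F$ with covariance $\tau\,\mathrm{Id}$ to the prior. Let $Q$ be the image of the Gaussian law with mean $g$ and covariance $\tau(\mathrm{Id}+S)^{-1}$. It has the required marginals. Its divergence from the prior is at most the divergence between the two laws on $F$, which is
$$\frac12\Big(\frac{\|g\|_K^2}\tau+\operatorname{tr}\big((\mathrm{Id}+S)^{-1}-\mathrm{Id}\big)+\log\det(\mathrm{Id}+S)\Big)\le(2^{14}+32)N.\qquad\square$$

**Lemma 6.4.** *Let $j$ and $g$ be as in Lemma 6.3, and let $\mathcal A$ denote the expression in braces in (3.6) for these parameters. Then*
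$$\frac1m\sum_{t=1}^m\mathbb E\,\mathcal G_H(u_{j,t})\le C\mathcal A.$$

*Proof.* Write $Y_t=\ell_t^{I_t}(\xi(x_t))$. The product of the numbers $E_{P_t}e^{-w\theta_tY_t}$ telescopes to $E_{P_1}\exp(-\sum_tw\theta_tY_t)$. The Gibbs variational inequality and Lemma 6.3 give, for every sample,
$$-\sum_t\log E_{P_t}e^{-w\theta_tY_t}\le\sum_tw\theta_t\,E_QY_t+CN.\tag{6.5}$$

Put $\bar b_t=\theta_t\max\{b_t(x_t),h\}\le H$, and let $e_t$ be the tolerance in (3.4) at $x_t$. Under $P_t$, the variable $\xi(x_t)$ is a linear image of a Gaussian vector reweighted by a log-concave factor, so its law is log-concave. By (3.4),
$$E_{P_t}|\xi(x_t)-a_t(x_t)|\le2\max\{b_t(x_t),h\}.$$
Since $2w\bar b_t\le2wH\le1/C_1$, Proposition 7.1 applies and yields
$$-\log E_{P_t}e^{-w\theta_tY_t}\ge w\theta_t\,E_{P_t}Y_t-4C_1w^2\bar b_t^2.$$
Also $w\theta_te_t=w\bar b_t/\sqrt m\le w^2\bar b_t^2+1/m$, and $(4C_1+1)w\le\kappa/128$. Substituting in (6.5), we get
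$$\sum_t\Big[\theta_t\big(E_{P_t}Y_t-E_QY_t+e_t\big)-\frac{\kappa\bar b_t^2}{128}\Big]\le\frac{CN+1}w\le Cm\kappa h^2.\tag{6.6}$$

The summands are bounded for fixed $m$ and $j$, because the losses are $1$-Lipschitz and $K$ is bounded. Condition the $t$-th summand on the earlier observations, the seeds and $x_t$. This fixes $\theta_t$, $I_t$, $e_t$, $\bar b_t$ and the laws of $\xi(x_t)$ under $P_t$ and $Q$. Since $\ell\mapsto\ell^I$ is linear, averaging over $y_t$ replaces $\ell_t^{I_t}$ by $L_{x_t}^{I_t}$. Lemma 6.2 therefore bounds the conditional expectation from below by the right side of (6.2) at $x=x_t$.

By Lemma 6.1(i), clipping $a_t$ to $[-1,1]$ does not increase $G_H$. The point $x_t$ is independent of the function $u_{j,t}$. Finally, $\tilde V\le V$ gives
$$\int_X\big(L_x(g(x))-L_x(f_\rho^V(x))\big)\,d\rho_X\le\mathcal E(g)-\mathcal E(f_\rho^V).$$
Taking expectations in (6.6) proves the lemma. $\square$

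**Lemma 6.5.** *(i) If $0<h\le h'\le1$, then $\Phi_V(h)\le3\Phi_V(h')$.*

*(ii) For every $x$ and $0<d\le2$ we have $|L_x'(f_\rho^V(x)\pm d)|\ge\frac d4\,\Phi_V(d/2)$.*

*Proof.* (i) Let $t\in[0,1]$ and $n=\lfloor(h'-h)/(2h)\rfloor$. The intervals of length $2h$ centered at $t-2ih$, $0\le i\le n$, do not overlap. They lie in $[t-h',t+h']$, and their centers lie in $[-1,1]$. Since $n+1\ge h'/(3h)$,
$$V'(t+h')-V'(t-h')\ge2h(n+1)\Phi_V(h)\ge\tfrac23h'\,\Phi_V(h).$$

(ii) We treat the plus sign. Put $h=d/2$ and $u=f_\rho^V(x)+h$. If $|y-u|\le1$ with conditional probability at least $1/4$, then
$$L_x'(u+h)=L_x'(u+h)-L_x'(u-h)\ge\tfrac14\cdot2h\,\Phi_V(h).$$
Otherwise $|y-u|>1$ with probability more than $3/4$. All these residuals have the same sign, because $|y|\le1$. Hence $|L_x'(u)|\ge\frac34V'(1)-\frac14V'(1)$. Since $L_x'(u)\ge0$,
$$L_x'(u+h)\ge L_x'(u)\ge\tfrac12V'(1)\ge\tfrac12V'(h)\ge\tfrac12h\,\Phi_V(h).\qquad\square$$

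**Lemma 6.6.** *If (1.3) holds with $0<s<2$, then $\Gamma(a)\le C(s,c_s)\,a^{s/2}$.*

*Proof.* Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $(K(p_i,p_j)/n)_{i,j}$. In the empirical $L^2$ norm on these points, $\mathcal B_1$ restricts to an ellipsoid with semi-axes $\sqrt{\nu_i}$. If $\nu_i>0$, it contains an $i$-dimensional ball of radius $\sqrt{\nu_i}$. Comparing volumes gives $\mathcal N(\mathcal B_1,\sqrt{\nu_i}/2)\ge2^i$, and so $\nu_i\le Ci^{-2/s}$. Therefore
$$\sum_i\log(1+a\nu_i)\le\int_0^\infty\log(1+Cat^{-2/s})\,dt=C'a^{s/2}.\qquad\square$$

**Lemma 6.7.** *Under Assumption B, for every $n\ge1$ there are distinct points $p_1,\dots,p_n\in X$ on which every sign vector is interpolated by some $g\in\mathcal H_K$ with $\|g\|_K^2\le Cn^{2/s}$.*

*Proof.* By the law of large numbers in the Hilbert–Schmidt norm, there are points $p_1,\dots,p_{n'}$ such that the $4n$-th eigenvalue of $T=\frac1{n'}\sum_iK_{p_i}\otimes K_{p_i}$ is at least $\mu:=\mu_{4n}/2$. Let $\Pi$ be the projection onto the first $4n$ eigenvectors of $T$. The vectors $\varphi_i=(n'T)^{-1/2}\Pi K_{p_i}$ satisfy $\sum_i\varphi_i\otimes\varphi_i=\Pi$.

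By Proposition 7.3 we can select $n$ indices such that, for all coefficients $\alpha_i$ supported on them,
$$\Big\|\sum\alpha_iK_{p_i}\Big\|_K^2\ge\mu n'\Big\|\sum\alpha_i\varphi_i\Big\|_K^2\ge\mu n\sum\alpha_i^2.$$
So the Gram matrix of the selected points is at least $\mu n\,\mathrm{Id}$. The points are therefore distinct, and the minimal interpolant of a sign vector has squared norm at most $1/\mu$. $\square$

### 6.2. Proof of the results.

*Proof of Proposition 2.1.* Fix $x$, and suppose by symmetry that $v=f(x)\ge v^*=f_\rho^V(x)$. Since $L_x'(v^*)=0$, for $0\le t\le v-v^*$ we have
$$L_x'(v-t)=\int\big(V'(y-v^*)-V'(y-v+t)\big)\,d\rho(y|x)\ge\int(\delta_f-ct)_+\,d\rho(y|x).$$
For $t>v-v^*$ the last integral vanishes. Now use (6.1) and the inequality $\int_0^H(\delta-ct)_+\,dt\ge\frac12\delta\min\{\delta/c,H\}$. $\square$

*Proof of Theorem 3.1.* We first move the parameters to the grid. Put $N_0=m\kappa^2h^2$. By (3.5) and $\kappa h\le1$, we have $1\le N_0\le m$. Choose powers of two
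$$h'\in[h,2h),\qquad H'\in[H,2H),\qquad\kappa'\in(\kappa/4,\kappa/2],$$
and let $R$ be the smallest power of two that is at least $\max\{h',\|g\|_K\}$. Then $h'\le H'\le2$, $\kappa'H'\le1$, and $N=m\kappa'^2h'^2\in[N_0/16,N_0]$. By (3.5) and (2.2),
$$h'\ge8e^{-N_0},\qquad\frac R{h'}\le\max\Big\{1,\frac{2\|g\|_K}h\Big\}\le2e^{N_0/2},\qquad\Gamma(R^2/h'^2)\le4N_0\le64N.$$
Hence $j=(h',H',\kappa',R)$ belongs to $J$, satisfies the hypotheses of Lemma 6.4, and has $\log(1/W_{j,1})\le CN$. Passing to the primed parameters does not decrease the left side of (3.6), and it increases the right side by at most a constant factor. We therefore drop the primes.

By (3.2), the update (3.3) preserves the total weight, so $W_{j,m+1}\le1$. Write $v_t=v_t(x_t)$ and $u_t=u_{j,t}(x_t)$. Using $\log(1+\alpha)\ge\alpha-\alpha^2$ for $|\alpha|\le1/2$, and $|\ell_t'|\le1$, we obtain
$$\sum_t\Big(\ell_t'(v_t)\,[v_t-u_t]_H-w\,[v_t-u_t]_H^2\Big)\le\frac{\log(1/W_{j,1})}w\le Cm\kappa h^2.$$
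Averaging over $y_t$ replaces $\ell_t'$ by $L_{x_t}'$. By Lemma 6.1(ii), (iii) and $w\le\kappa/640$, the averaged summand is at least
$$\tfrac12G_H(x_t,v_t)-3G_H(x_t,u_t)-\kappa\min\{H,\omega_{x_t}(\kappa)\}^2.$$
Lemma 6.4 now gives $\frac1m\sum_t\mathbb E\,\mathcal G_H(v_t(\cdot))\le C\mathcal A$.

For each $x$, the median $\hat f_z(x)$ lies between $f_\rho^V(x)$ and $v_t(x)$ for at least $m/2$ indices $t$. By Lemma 6.1(i),
$$G_H(x,\hat f_z(x))\le\frac2m\sum_tG_H(x,v_t(x)).$$
This proves (3.6).

For (3.7), take $H=h$ and choose $\kappa$ so that equality holds in (3.5). If $\kappa h\le1$, apply (3.6). Otherwise use $\mathcal G_h\le h\le\kappa h^2$. $\square$

*Proof of Proposition 3.1.* Equation (3.2) is piecewise linear and is solved by sorting its breakpoints. It remains to obtain (3.4) for polynomially many triples $(j,t,x)$.

Factor the Gram matrix of $x_1,\dots,x_{t-1},x$. Under $P_t$, the variable $\xi(x)$ is then a linear function of a vector in $\mathbb R^t$ with density proportional to $e^{-U}$, where $U(\alpha)=\|\alpha\|_2^2/2+\Psi(\alpha)$. The function $\Psi$ is explicit, convex and $\Lambda$-Lipschitz, with $\Lambda=mw\sqrt\tau\le2^{Cm}$. The minimizer $\alpha_0$ of $U$ satisfies $\|\alpha_0\|_2\le\Lambda$ and
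$$\tfrac12\|\alpha-\alpha_0\|_2^2\le U(\alpha)-U(\alpha_0)\le\tfrac12\|\alpha-\alpha_0\|_2^2+2\Lambda\|\alpha-\alpha_0\|_2.$$
By Proposition 7.2, we can sample $\xi(x)$ in polynomial time with inverse polynomial error in total variation.

By Proposition 7.1, the standard deviations of $\xi(x)$ and of $|\xi(x)-a|$ are at most $C\,E|\xi(x)-a|$, for every $a$. So an average of $O(m)$ samples estimates either mean, with probability at least $3/4$, within any prescribed constant multiple of $E|\xi(x)-a|/\sqrt m$. We estimate $a_t(x)$ first and then $b_t(x)$, each by the median of $O(m)$ independent averages. With suitable constants, all the required instances of (3.4) hold with probability at least $1-8^{-m}$.

Compare this procedure with the one that substitutes the exact moments whenever (3.4) fails. The latter satisfies Theorem 3.1, and the two outputs at a given point differ with probability at most $8^{-m}$. Since $G_H\le2$, and (3.5) implies $\kappa h^2\ge h/\sqrt m\ge8^{-m}$, only the constant in (3.6) changes. $\square$

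*Proof of Proposition 4.1.* For $\varepsilon_m\le h\le1$ put
$$\pi(h)=(\varepsilon_m/h)^{r_*}\le1,\qquad N_h=m\,\pi(h)^2h^2.$$
Since $r_*(1-\beta+4\beta/s)=2+4\beta/s$ and $\varepsilon_m^{2+4\beta/s}=m^{-2\beta/s}$, we have
$$\pi(h)^{1-\beta}\,h^2\,N_h^{2\beta/s}=1.\tag{6.7}$$
In particular $N_h\ge h^{-s/\beta}\ge1$, and so $\log(8/h)\le CN_h$.

Apply (1.2) with $\lambda^\beta=\pi(h)h^2$. By (6.7), $\pi(h)/\lambda=N_h^{2/s}$. We obtain $g_h\in\mathcal H_K$ with
$$\mathcal E(g_h)-\mathcal E(f_\rho^V)\le2c_\beta\,\pi(h)h^2,\qquad\|g_h\|_K^2/h^2\le2c_\beta N_h^{2/s}.\tag{6.8}$$
By Lemma 6.6 there is a constant $C_2$ such that
$$\Gamma(\|g_h\|_K^2/h^2)+\log(8/h)\le C_2^2N_h=m\,(C_2\pi(h))^2h^2.\tag{6.9}$$
Inserting (6.8) and (6.9) in (3.7) gives the first bound in (4.1). The second follows from (2.1) and Markov's inequality. $\square$

*Proof of Theorem 4.1.* We first show that
$$\mathbb E\,\mathcal G_2(\hat f_z)\le C\,\pi(h_m)h_m^2.\tag{6.10}$$
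Fix $A\ge4$ with $C_2A^{-r_*}\le1/48$. If $Ah_m>1$, then $\mathcal G_2\le2A\,\mathcal G_{h_m}$ by Lemma 6.1(i), and (4.1) applies.

Otherwise put $h=Ah_m$, $H=2$ and $\kappa=C_2\pi(h)\le\pi(h_m)/48$. By the definition of $h_m$,
$$\Phi_V(2h_m)>\pi(2h_m)\ge\pi(h_m)/4.$$
For $4h_m\le d\le1$, Lemma 6.5 then gives
$$|L_x'(f_\rho^V(x)\pm d)|\ge\frac d{12}\,\Phi_V(2h_m)>\kappa d.$$
Thus $\omega_x(\kappa)\le4h_m$ for all $x$. Condition (3.5) holds for $g_h$ by (6.9), and (3.6) yields (6.10).

Now let $n=\lfloor\log_2(h_m/\varepsilon_m)\rfloor$ and $\eta_i=2^{-i}h_m$. For $0\le\delta\le2$ and $1\le r\le2$,
$$\delta^r\le(2\varepsilon_m)^r+2\sum_{i=1}^n\eta_i^{r-2}\min\{\delta^2,\eta_i\delta\}+h_m^{r-2}\min\{\delta^2,2\delta\}.$$
The three terms cover, respectively, the cases $\delta\le\eta_n$, $\eta_i<\delta\le2\eta_i$ and $\delta>h_m$. Apply this to $\delta_{\hat f_z}\le2$. By (2.1), (4.1) and (6.10),
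$$\mathcal R_r(\hat f_z)^r\le C\varepsilon_m^r+C\varepsilon_m^{r_*}\sum_{i=0}^n\eta_i^{\,r-r_*}.$$
The sum is $O(\varepsilon_m^{r-r_*})$ for $r<r_*$, equals $n+1$ for $r=r_*$, and is $O(h_m^{r-r_*})$ for $r>r_*$. $\square$

*Proof of Theorem 4.2.* We use Assouad's method ([28]). Let $h\in\{\varepsilon_m,h_m\}$. It suffices to prove the lower bound $\mathcal R_r^r\ge c'\pi(h)h^r$ for both values. Put $\gamma=\pi(h)/2\le1/2$ and $a=\eta h$, where $\eta\in(0,t_0/2]$ is a small constant to be fixed. The constants $C$ below do not depend on $\eta$ or $m$.

*A flat place of the loss.* There is $t\in[t_0/2,1]$ such that
$$V'(t+a)-V'(t-a)\le C\gamma a.\tag{6.11}$$
If $\gamma\ge c_0/6$, take $t=1$ and use the Lipschitz continuity of $V'$. If $\gamma<c_0/6$, then $h=h_m>\varepsilon_m$, and Lemma 6.5(i) gives
$$\Phi_V(a)\le3\Phi_V(h_m)\le6\gamma<c_0.$$
Take $t\in[0,1]$ attaining $\Phi_V(a)$. Assumption A forces $t+a>t_0$, so $t\ge t_0/2$.

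*Two conditional laws.* Put
$$b=\frac{\gamma V'(a)+\frac{1-\gamma}2\big(V'(t+a)-V'(t-a)\big)}{V'(t+a)+V'(t-a)}.$$
The denominator is at least $c_0t_0/2$, so (6.11) gives $0\le b\le C\gamma a$. For small $\eta$ we have $b\le1/8$. For $\sigma=\pm1$, let $Q_\sigma$ give mass $\gamma$ to $y=0$ and mass $\frac{1-\gamma}2\pm\sigma b$ to $y=\pm t$.

The conditional risk $L$ of $Q_{+1}$ satisfies, for $|v|\le1$,
$$L'(v)=\gamma V'(v)+\tfrac{1-\gamma}2\big(V'(t+v)-V'(t-v)\big)-b\big(V'(t+v)+V'(t-v)\big).$$
Hence $L'(a)=0$, and
$$L(0)-L(a)\le a|L'(0)|\le2ab\le C\gamma a^2.$$
The law $Q_{-1}$ is the reflection of $Q_{+1}$ and has minimizer $-a$. The masses at $\pm t$ are at least $1/8$, so $\mathrm{KL}(Q_\sigma\|Q_{-\sigma})\le\chi^2(Q_\sigma\|Q_{-\sigma})\le64b^2$.

*The family of distributions.* Let $n=\lceil N_h\rceil\le2N_h$ and take the points $p_1,\dots,p_n$ of Lemma 6.7. For $\sigma\in\{\pm1\}^n$, let $\rho_\sigma$ have the uniform marginal on these points and the conditional law $Q_{\sigma_i}$ at $p_i$. Test the $K$-functional with $g=0$ and with the interpolant of $(a\sigma_i)_i$. Using $\min\{\alpha,\alpha'\}\le\alpha^{1-\beta}\alpha'^\beta$ and (6.7), we get
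$$D(\lambda)\le C\min\{\gamma a^2,\ \lambda a^2n^{2/s}\}\le C\eta^2\,\pi(h)^{1-\beta}h^2N_h^{2\beta/s}\lambda^\beta=C\eta^2\lambda^\beta.$$
So $\rho_\sigma\in\mathcal P_\beta$ for small $\eta$.

*Testing.* If $\sigma$ and $\sigma'$ differ in one coordinate, the divergence between the laws of the two samples is at most
$$64\,mb^2/n\le C\eta^2\,m\pi(h)^2h^2/N_h=C\eta^2.$$
For small $\eta$ this is at most $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$. Hence, for uniformly random $\sigma$ and any estimator, the event $\sigma_if_z(p_i)\le0$ has probability at least $1/4$ for each $i$. On this event $\delta_{f_z}(p_i,0)\ge V'(a)\ge c_0a$. The point $(p_i,0)$ has mass $\gamma/n$. The average of $\mathcal R_r(f_z)^r$ over $\sigma$ is therefore at least $\gamma(c_0a)^r/4$, as required. $\square$

*Proof of Theorem 4.3.* Condition (ii) is equivalent to $\Phi_0:=\inf_h\Phi_V(h)>0$. Indeed, at least half of each interval $[t-h,t+h]$ in the definition of $\Phi_V$ lies in $[-1,1]$. Conversely, letting $h\to0$ gives $V''\ge\Phi_0$ almost everywhere on $[-1,1]$.

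If $\Phi_0>0$, then $h_m=O(\varepsilon_m)$, and (i) follows from Theorem 4.1. If $\Phi_0=0$, then $\Phi_V(h)\to0$ as $h\to0$ by Lemma 6.5(i). For each $A>1$ we then have $\Phi_V(A\varepsilon_m)\le A^{-r_*}$ for large $m$. So $h_m/\varepsilon_m\to\infty$, and (i) fails by Theorem 4.2.

If (ii) holds, integrating Lemma 6.5(ii) gives
$$\mathcal E(f)-\mathcal E(f_\rho^V)\ge\frac{\Phi_0}8\,\|f-f_\rho^V\|_{L^2(\rho_X)}^2,\qquad|f|\le1.$$
Since $V$ is $1$-Lipschitz on $[-2,2]$, (iii) follows.

Finally, assume (iii). Let $t\in[t_0,1]$ be a point where $V''$ exists, and let $y=\pm t$ with equal probabilities, independently of $x$. The function $0$ minimizes the risk, and (1.4) with $f=0$ shows that $V(y-f_\rho^V(x))=V(y)$ almost surely. Apply (1.4) to the constant $f=v$, divide by $v^2$ and let $v\to0$. This gives
$$(c_0t_0)^2\le V'(t)^2\le\tfrac C2V''(t).$$
Together with Assumption A, this proves (ii). $\square$

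*Proof of Theorem 4.4.* Put $\eta=m^{-1/4}$. Let $\rho$ give mass $1/4$ to each of $(1,1)$ and $(1,-1)$, and mass $1/2$ to $(\eta,\eta/2)$. The function $g(x)=x/2$ minimizes both conditional risks and has norm $1/2$. Hence $D(\lambda)\le\lambda/4$.

Write $f(x)=\alpha x$. The objective in (1.1) is strictly convex in $\alpha$. Its derivative at $\alpha=0$ is $-(S+m'\eta^2)/m$, where $S=\sum_{x_i=1}y_i$ and $m'\le m$ counts the observations with $x_i=\eta$. The variable $S$ is a sum of $m$ independent centered terms of variance $1/2$, whose law does not depend on $m$. By the central limit theorem, $S\le-\sqrt m$ with probability at least $1/20$ for large $m$.

On this event the derivative at $0$ is nonnegative, so the minimizer satisfies $\alpha\le0$ for every $\lambda$. Then $\delta_f(\eta,\eta/2)\ge V'(\eta/2)=\eta$, with or without clipping. This proves the lower bound.

For the upper bound, note that $\Gamma(a)=\log(1+a)$ for this kernel. With $h=\sqrt{\log m/m}$, inequality (3.7) gives $\mathbb E\,\mathcal G_h(\hat f_z)\le Ch^2$. Since $\delta\le ch+h^{-1}\min\{\delta^2/c,h\delta\}$, Proposition 2.1 yields $\mathcal R_1(\hat f_z)\le Ch$. $\square$

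## 7. Appendix: auxiliary results.

### 7.1. Log-concave distributions.

Linear images of log-concave distributions are log-concave, where point masses count as log-concave. Borell's lemma ([1]; see also [17, Section 5]) gives an absolute constant $C$ such that $E\exp(|\zeta-a|/(CB))\le2$ whenever $\zeta$ is a real log-concave variable and $E|\zeta-a|\le B$. We use the following consequence.

**Proposition 7.1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\zeta$ be a real log-concave variable, and let $a\in\mathbb R$ and $B>0$ satisfy $E|\zeta-a|\le B$. Then $E|\zeta-a|^2\le C_1B^2$. Moreover, for every $1$-Lipschitz function $\ell$ and $0\le w\le1/(C_1B)$,*
$$\log Ee^{-w\ell(\zeta)}\le-w\,E\ell(\zeta)+C_1w^2B^2.$$

Indeed, $Y=\ell(\zeta)-E\ell(\zeta)$ is centered and satisfies $|Y|\le|\zeta-a|+B$. Now use $e^{-wY}\le1-wY+w^2Y^2e^{w|Y|}$ and Borell's lemma.

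The next statement follows from the rounding and sampling algorithms of Lovász and Vempala [16, 17], started from an approximate minimizer found by convex optimization.

**Proposition 7.2.** *Let $U:\mathbb R^d\to\mathbb R$ be convex and given by an evaluation oracle. Let $A\ge2$ be given, and suppose that $\{U\le\min U+1\}$ contains a ball of radius $1/A$ and lies in the ball of radius $A$ about the origin. Then the distribution with density proportional to $e^{-U}$ can be sampled within total variation distance $\eta$ in time polynomial in $d$, $\log A$ and $1/\eta$.*

### 7.2. Restricted invertibility.

The following is the case of the identity operator and $\epsilon=1/2$ in the restricted invertibility theorem of Spielman and Srivastava [23].

**Proposition 7.3.** *Let $\varphi_1,\dots,\varphi_{n'}\in\mathbb R^{4n}$ satisfy $\sum_i\varphi_i\varphi_i^\top=\mathrm{Id}$. There is a set $S$ of $n$ indices such that, for all real $\alpha_i$,*
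$$\Big\|\sum_{i\in S}\alpha_i\varphi_i\Big\|_2^2\ge\frac n{n'}\sum_{i\in S}\alpha_i^2.$$

## REFERENCES

[1] C. Borell, Convex measures on locally convex spaces, *Ark. Mat.*, 12 (1974), 239–252.

[2] A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, *Found. Comput. Math.*, 7 (2007), 331–368.

[3] N. Cesa-Bianchi, Y. Mansour and G. Stoltz, Improved second-order bounds for prediction with expert advice, *Mach. Learn.*, 66 (2007), 321–352.

[4] G. Chinot, G. Lecué and M. Lerasle, Statistical learning with Lipschitz and convex loss functions, arXiv:1810.01090.

[5] I. Diakonikolas, J. H. Park and C. Tzamos, ReLU regression with Massart noise, *Adv. Neural Inform. Process. Syst.*, 34 (2021).

[6] D. E. Edmunds and H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge University Press, 1996.

[7] T. van Erven and W. M. Koolen, MetaGrad: multiple learning rates in online learning, *Adv. Neural Inform. Process. Syst.*, 29 (2016).

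[8] P. Gaillard, G. Stoltz and T. van Erven, A second-order bound with excess losses, in *Conference on Learning Theory*, 2014.

[9] J. He, D. Zhou, T. Zhang and Q. Gu, Nearly optimal algorithms for linear contextual bandits with adversarial corruptions, *Adv. Neural Inform. Process. Syst.*, 35 (2022).

[10] J. B. Hiriart-Urruty and C. Lemaréchal, *Fundamentals of Convex Analysis*, Springer, 2001.

[11] D. van der Hoeven, T. van Erven and W. Kotłowski, The many faces of exponential weights in online learning, in *Conference on Learning Theory*, 2018.

[12] S. M. Kakade, A. T. Kalai, V. Kanade and O. Shamir, Efficient learning of generalized linear and single index models with isotonic regression, *Adv. Neural Inform. Process. Syst.*, 24 (2011).

[13] I. Kalogridis, Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence, arXiv:2606.22993.

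[14] V. Kanade, P. Rebeschini and T. Vaškevičius, Exponential tail local Rademacher complexity risk bounds without the Bernstein condition, arXiv:2202.11461.

[15] J. Lin, L. Rosasco and D. X. Zhou, Iterative regularization for learning with convex loss functions, *J. Mach. Learn. Res.*, 17 (2016); arXiv:1503.08985.

[16] L. Lovász and S. Vempala, Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, in *47th IEEE Symposium on Foundations of Computer Science*, 2006, 57–68.

[17] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms*, 30 (2007), 307–358.

[18] R. Paes Leme, C. Podimata and J. Schneider, Corruption-robust contextual search through density updates, in *Conference on Learning Theory*, 2022.

[19] P. J. Rousseeuw and M. Hubert, Regression depth, *J. Amer. Statist. Assoc.*, 94 (1999), 388–402.

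[20] M. Schölpple, F. Liu and I. Steinwart, Self-regularized learning methods, arXiv:2603.17160.

[21] M. W. Seeger, S. M. Kakade and D. P. Foster, Information consistency of nonparametric Gaussian process methods, *IEEE Trans. Inform. Theory*, 54 (2008), 2376–2382.

[22] B. H. Sheng, H. X. Liu and H. M. Wang, Learning rates for the kernel regularized regression with a differentiable strongly convex loss, *Commun. Pure Appl. Anal.*, 19 (2020), 3973–4005.

[23] D. A. Spielman and N. Srivastava, An elementary proof of the restricted invertibility theorem, *Israel J. Math.*, 190 (2012), 83–91.

[24] N. Srebro, K. Sridharan and A. Tewari, Optimistic rates for learning with a smooth loss, arXiv:1009.3896.

[25] N. Srinivas, A. Krause, S. M. Kakade and M. Seeger, Gaussian process optimization in the bandit setting: no regret and experimental design, in *International Conference on Machine Learning*, 2010.

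[26] I. Steinwart and A. Christmann, *Support Vector Machines*, Springer, 2008.

[27] I. Steinwart, D. Hush and C. Scovel, Optimal rates for regularized least squares regression, in *Conference on Learning Theory*, 2009, 79–93.

[28] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[29] Y. G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, *Ann. Statist.*, 13 (1985), 768–774.
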